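# Generic Identifiability of Binary-Response Cognitive Diagnosis Models with a Categorical Covariate: An Asymptotically Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cognitive diagnosis models are often fitted with covariates that affect both the attribute distribution and the items. The standard identifiability conditions are inherited from the model without covariates, and Ouyang and Xu (2022) left necessary and sufficient conditions open. We study the saturated model with binary items, $K$ attributes, a known $Q$-matrix, and a categorical covariate with $n$ levels that may shift the logit of any item. To every $Q$-matrix we attach an explicit number $\nu$. Generic identifiability, up to label swapping, fails if $n<\nu$. Apart from one two-item model, it holds if $n\ge\max\{50,\ \nu+2\sqrt\nu+7\}$, and the 50 can be dropped if there are no direct effects or if $K\ge15$. The number $\nu$ is finite exactly when every $k\ge1$ attributes are together measured by at least $k+1$ items. Without direct effects, this condition is necessary and sufficient for every $Q$-matrix once $n\ge K+2$, a bound that is optimal to within one group.

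## 1 Introduction

Cognitive diagnosis models (CDMs) classify subjects on $K$ binary attributes from their responses to $J$ items. A $Q$-matrix records which attributes each item measures. In applications the subjects come with covariates such as gender, school or country. A covariate may change the prevalence of the attribute profiles, and it may act directly on the items (Huang & Bandeen-Roche, 2004; Park & Lee, 2014). Separating these two effects requires an identifiable model.

Without covariates, the standard sufficient condition for generic identifiability rests on the theorem of Kruskal (1977) and needs at least $2K+1$ items (Allman, Matias, & Rhodes, 2009; Gu & Xu, 2020). Ouyang and Xu (2022) showed that it remains sufficient for regression CDMs (RegCDMs), and posed the problem of finding conditions that are also necessary. Their argument identifies the model at each covariate value separately. However, subjects with different covariate values share item parameters, so comparing groups gives information that no single group contains.

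This paper determines how much information the comparison gives, for binary items and a categorical covariate. For every $Q$-matrix we decide whether some number of groups identifies the model, and we find the required number to first order. It is governed by a parameter count $\nu(Q)$ taken over all subsets of attributes. Fewer than $\nu$ groups never suffice, and $\nu+2\sqrt\nu+O(1)$ groups do, except in one two-item model. The identification is global and generic, up to label swapping. It needs no single-attribute items, no sparsity of $Q$, and no item known to be free of direct effects.

Two features of the model prevent a direct appeal to results on tensor decomposition. The $Q$-matrix ties parameters across classes, and direct effects make the class-conditional distributions differ between groups. We handle the first by constructing a binary code adapted to $Q$, at which the Jacobian becomes a sparse linear system. We handle the second by showing that direct effects cannot disguise one span of class distributions as an essentially different one.

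Section 2 introduces the model and reviews existing results. Section 3 gives the necessary condition, and Section 4 the matching sufficient conditions. Section 5 revisits an educational assessment, and Section 6 discusses what remains open. The proofs are in the Supplementary Material.

## 2 Model Setup and Existing Works

### 2.1 Regression Cognitive Diagnosis Models (RegCDMs)

Write $[J]=\{1,\dots,J\}$. The $Q$-matrix is known, and we identify its $j$th row with the nonempty set $q_j\subseteq[K]$ of attributes measured by item $j$. Let $\eta^i_\alpha$ be the probability that subject $i$ has profile $\alpha\in\{0,1\}^K$. Given $\alpha$, the responses are independent, and item $j$ takes the value $r$ with probability $\theta^i_{jr\alpha}$. The RegCDM of Ouyang and Xu (2022) is

$$\log\frac{\eta^i_\alpha}{\eta^i_0}=x_i^T\beta_\alpha,\qquad \log\frac{\theta^i_{jr\alpha}}{\theta^i_{j0\alpha}}=\gamma_{jr\alpha}+z_{ij}^T\lambda_{jr},\tag{1}$$

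where $x_i\in\mathbb R^{p+1}$ includes an intercept. As in the saturated G-DINA model (de la Torre, 2011), $\gamma_{jr\alpha}$ is an arbitrary function of the restriction $\alpha_{q_j}$.

Our main results concern binary items and a categorical covariate that divides the subjects into $n$ groups. Let $D\subseteq[J]$ be the set of items on which a direct effect is allowed. With indicator coding, (1) gives group $g$ the response distribution

$$P_g(r)=\sum_{\alpha}\eta_{g\alpha}\prod_{j=1}^J\frac{\exp\{r_j(\gamma_{j\alpha}+\lambda_{jg})\}}{1+\exp(\gamma_{j\alpha}+\lambda_{jg})},\qquad r\in\{0,1\}^J.\tag{2}$$

Here each $\eta_g$ is an arbitrary positive probability vector, and $\lambda_{jg}=0$ if $g=1$ or $j\notin D$.

A parameter value is *identifiable* if every value giving the same response distributions, at all covariate values in the design, differs from it only by label swapping. This means one permutation of the profiles, common to all subjects and items. The model is *generically identifiable* if almost every parameter value is identifiable.

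### 2.2 Identifiability Conditions in Existing Literature

Ouyang and Xu (2022, Proposition 4) prove generic identifiability under regularity conditions and the following condition of Gu and Xu (2020).

**(C)** After row permutation, $Q$ contains two disjoint $K\times K$ submatrices with unit diagonals, and the remaining items measure every attribute.

The same condition is used in recent models with covariates (Huang, Ouyang, & Kang, 2026). For a single population, Culpepper (2023) weakens the requirement of single-attribute items, and Gu and Xu (2021) treat an unknown $Q$-matrix. Gu and Xu (2020) and Gu (2022) identify certain models in which an attribute has only two items. Lin and Xu (2026) characterize identifiability of the graph in Boolean factor models, which do not include the saturated model.

That groups can help goes back to Hui and Walter (1980), whose model is the case $K=1$, $J=2$, $n=2$, $D=\emptyset$. When $Q$ has no zeros and $D=\emptyset$, model (2) is an unrestricted decomposition of an $n\times2\times\dots\times2$ tensor, for which much is known (e.g., Bocci, Chiantini, & Ottaviani, 2014).

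Several of our tools have earlier sources. Huang and Bandeen-Roche (2004) observed that direct effects act by rescaling the cells of the response table, and Ouyang and Xu (2022) use this throughout. Codes and degenerations were used for dimension computations by Catalisano, Geramita, and Gimigliano (2002), Draisma (2008), and Cueto, Morton, and Sturmfels (2010). Deducing uniqueness from finiteness with one unit of slack is in the spirit of Casarotti and Mella (2023). Lemma 3 uses a standard valuation argument from tropical geometry (Maclagan & Sturmfels, 2015), and Lemma 6 an uncertainty principle in the style of Donoho and Stark (1989).

## 3 Necessity but Insufficiency of a Parameter Count

For $A\subseteq[K]$, let $\mathcal J(A)$ be the set of items measuring at least one attribute in $A$, and let $s(A)=|\mathcal J(A)|-|A|$. We use the following strengthening of Hall's matching condition.

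**(H)** $s(A)\ge1$ for every nonempty $A\subseteq[K]$.

By Hall's theorem, (H) says that after any one item is deleted, the attributes can still be matched to distinct items measuring them. By Lovász (1970), (H) holds if and only if one can choose, for each attribute, two items measuring it so that the $K$ pairs are distinct edges of a forest.

Give item $j$ the *weight* $w_j=2^{|q_j|-K}\le1$, and write $w(I)=\sum_{j\in I}w_j$. Define

$$\nu=\nu(Q)=\max_{\emptyset\ne A\subseteq[K]}\frac{w(\mathcal J(A))}{2^{s(A)}-1}$$

if (H) holds, and $\nu=\infty$ otherwise. Under (H) we have $\nu\le K+1$, because $K+s\le(K+1)(2^s-1)$ for $s\ge1$. Equality holds for the $(K+1)\times K$ matrix of ones.

We call the model *exceptional* if $K=1$, $J=2$ and $D=\{1,2\}$.

**Proposition 1.** *If $n<\nu$, or if the model is exceptional, then almost every parameter value of (2) lies on a curve of values with the same response distributions. In particular, (H) is necessary for generic identifiability, whatever the number of groups.*

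The inequality $n\ge\nu$ is not sufficient, so a converse must allow some margin.

**Example 1.** Let $Q$ have rows $(1,0),(0,1),(1,1)$, and let $D=\emptyset$ and $n=\nu=2$. Apply linear functionals $x$ and $y$ to items 1 and 2 of $(P_1,P_2)$. This gives a $2\times2$ matrix $M(x,y)$ indexed by item 3 and the group. In the bases dual to the conditional distributions of items 1 and 2, we have $M=\sum_{a,b}x_ay_bM_{ab}$, with each $M_{ab}$ of rank one. So $\det M$ contains no monomial $x_a^2y_b^2$. Hence there are quadratic forms $u(y)$ and $v(x)$ such that, for every $\epsilon$,

$$\det M=x_0x_1u+v\,y_0y_1=(x_0x_1+\epsilon v)\,u+v\,(y_0y_1-\epsilon u).$$

For small $\epsilon$, the roots of $x_0x_1+\epsilon v$ and of $y_0y_1-\epsilon u$ give new bases in which all four coefficient matrices again have rank one. Generically $v$ has a nonzero $x_0^2$ term, so these bases move with $\epsilon$. The model is therefore not generically identifiable.

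## 4 Sufficient and Necessary Identifiability Conditions

Our main result is that the margin is of lower order for every $Q$-matrix. Put $\kappa=\lceil\nu\rceil$ and $\rho=\lceil\sqrt\nu\,\rceil$, so that $\kappa\le\rho^2$.

**Theorem 1 (Threshold for the Number of Groups).** *Suppose that (H) holds and the model is not exceptional. Then (2) is identifiable, for every $\lambda$ and almost every $(\beta,\gamma)$, in each of the following cases:*

*(a) $D=\emptyset$ and $n\ge\min\{\kappa+2\rho+3,\ 2\kappa+3,\ K+2\}$;*

*(b) $K\ge15$ and $n\ge\kappa+2\rho+4$;*

*(c) $K\le14$ and $n\ge50$.*

Let $n^*$ be the least number of groups at which a nonexceptional model is generically identifiable. Proposition 1 and Theorem 1 give

$$\nu\le n^*\le\max\{50,\ \nu+2\sqrt\nu+7\},$$

and the 50 can be dropped if $D=\emptyset$ or $K\ge15$. Thus $n^*/\nu\to1$ as $\nu\to\infty$, uniformly over all $Q$ satisfying (H) and all $D$. To first order, allowing a direct effect on every item costs no additional groups.

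The next result is more useful when there are direct effects and few groups. Let $d=\max_j|q_j|$.

**Theorem 2 (Few Groups).** *Suppose that (H) holds, and let $D$ be arbitrary. The conclusion of Theorem 1 also holds if*

*(a) $K\ge4$ and $n\ge6\kappa+7$; or*

*(b) $n\ge2$ and $(K+1)2^{d+1}\le2^K$.*

Since $\nu\le K+1$ under (H), these results and Proposition 1 give an exact characterization.

**Corollary 1 (Necessary and Sufficient Condition).** *Model (2) is generically identifiable if and only if (H) holds, provided that one of the following is true:*

*(a) $D=\emptyset$ and $n\ge K+2$;*

*(b) the model is not exceptional and $n\ge\max\{50,\ K+2\sqrt{K+1}+8\}$;*

*(c) $n\ge2$ and $(K+1)2^{d+1}\le2^K$.*

Condition (H) can be met with $K+1$ items, whereas (C) needs $2K+1$. The bound $K+2$ in (a) cannot be lowered to $K$, as the $(K+1)\times K$ matrix of ones shows.

The sufficient conditions extend to the general regression model.

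**Proposition 2 (General Covariates and Polytomous Responses).** *Consider (1) with any numbers of response categories, and let $D$ be the set of items that have covariates. Suppose that the matrix with rows $x_i^T$ has full column rank, as does the matrix with rows $(1,z_{ij}^T)$ for each $j\in D$. If $Q$, $D$ and $n=p+1$ satisfy the hypotheses of Theorem 1 or Theorem 2, then (1) is generically identifiable.*

**Example 2.** Let $Q$ have rows $(1,1),(1,1),(0,1),(0,1),(0,1)$, with binary items. Then (H) holds, (C) fails, and $\nu=2$. By the proof of Proposition 1, the Jacobian of the model without covariates is rank deficient everywhere. Nevertheless, four groups identify the model generically when $D=\emptyset$, and fifty do so when $D=[J]$.

The regularity conditions (A1)–(A3) of Ouyang and Xu (2022) hold here. Their Theorem 2 states that full rank of that Jacobian is necessary for local identifiability, and their Example 1 states that (C) is necessary when $K=2$. This example shows that both necessity statements fail. Alternatives constructed separately in each group need not have common item parameters. The example does not affect their sufficient conditions.

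## 5 Data Example

Ouyang and Xu (2022, Table 1) consider 25 binary items from the TIMSS 2007 assessment, with $K=7$ and $d=3$. Gender affects the attribute distribution and every item, so $n=2$ and $D=[J]$. Since $(K+1)2^{d+1}=128=2^K$, a subset of these items identifies the model generically if and only if it satisfies (H).

The following pairs form a forest on nine items.

| Attribute | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Two items measuring it | 5, 12 | 3, 14 | 5, 17 | 7, 11 | 7, 10 | 6, 7 | 12, 14 |

These nine items therefore identify the model generically, including their gender effects, although none of them measures a single attribute. Condition (C) needs at least 15 items. Nine is the minimum: the attribute sets $\{3\}$, $\{2,7\}$ and $\{4,5,6\}$ are measured by disjoint sets of items, so (H) requires $2+3+4$ items. This is a population statement, and it does not imply that nine items give precise estimates at a given sample size.

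## 6 Discussion

For binary items and a categorical covariate, a parameter count over subsets of attributes determines whether groups can identify a nonexceptional RegCDM, and to first order how many are needed.

Several questions remain. We do not determine $n^*$ exactly, and we do not know whether the term $2\sqrt\nu$ can be replaced by a constant. Our sufficient conditions all require at least two groups. We prove necessity only for model (2). Polytomous items carry more information, and a continuous covariate can identify parameters through the form of the link, so the exact conditions in those settings may be weaker than (H).

---

# Supplementary Material

Section A states seven lemmas and derives the propositions and theorems from them. Section B proves the lemmas.

## A Proofs of Propositions and Theorems

We first pass to multiplicative coordinates. Put

$$t_{j\alpha}=e^{\gamma_{j\alpha}},\qquad\tau_{jg}=e^{\lambda_{jg}},\qquad h_{g\alpha}=\frac{\eta_{g\alpha}}{\prod_j(1+t_{j\alpha}\tau_{jg})}.$$

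Let $\phi_\alpha=\bigotimes_j(1,t_{j\alpha})$. Let $\Phi$ be the matrix with columns $\phi_\alpha$, and let $V$ be its column space over $\mathbb C$. The group

$$T=\{\tau\in(\mathbb C\setminus0)^J:\tau_j=1\text{ for }j\notin D\}$$

acts on tables by $(\tau v)(r)=v(r)\prod_j\tau_j^{r_j}$. Then (2) becomes

$$P_g=\tau_g\Phi h_g,\qquad\tau_1=1.\tag{3}$$

Let $F_m$ be the map $(t,\tau,h)\mapsto(P_1,\dots,P_m)$, where the entries of $t$ and $\tau$ are nonzero complex numbers and $h$ is unrestricted. Its domain is irreducible. So $F_m$ is generically finite as soon as some fibre has an isolated point, and in particular if its Jacobian has full column rank somewhere.

From now on "generic" means outside a proper algebraic subset. Rescaling $h_g$ only rescales $P_g$. Hence a property that is invariant under such rescaling, and holds for generic $(t,h)$, holds for almost every $(\beta,\gamma)$ at each fixed $\lambda$. Primes denote a second parameter value.

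**Proof of Proposition 1.** Fix a nonempty $A\subseteq[K]$. Vary only $h$ and the parameters of the items in $\mathcal J(A)$. The other items do not depend on $\alpha_A$. So each $P_g$ is a sum of $2^{K-|A|}$ terms, each the tensor product of a table on $\mathcal J(A)$ with a fixed table on the other items. Thus $P_g$ stays in a linear space of dimension at most $2^{K+s(A)}$. The Jacobian of $F_n$ is therefore rank deficient everywhere unless

$$n2^K+2^Kw(\mathcal J(A))+(n-1)|\mathcal J(A)\cap D|\le n2^{K+s(A)}.$$

This fails for some $A$ if $n<\nu$, including the case $s(A)\le0$. In the exceptional model it reads $4n+2\le4n$.

Where the rank of the Jacobian is maximal, which is almost everywhere, the constant rank theorem gives a real curve along which every $P_g$ is constant. The tables keep total mass one, so the curve stays in the model. ∎

In the rest of the supplement we assume that (H) holds and that the model is not exceptional. We identify profiles and response patterns with vectors over $\mathbb F_2$, and write $e_j$ for the unit vectors of $\mathbb F_2^J$.

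**Lemma 1.** *There are an injective linear map $c:\mathbb F_2^K\to\mathbb F_2^J$, with image $\mathcal C$, and a set of items called regular, with the following properties.*

*(i) The coordinate $c_j(\alpha)$ depends only on $\alpha_{q_j}$, and no $e_j$ lies in $\mathcal C$.*

*(ii) Call the classes of the equivalence relation $e_i+e_j\in\mathcal C$ blocks. Each block has at most $K+1$ items. Its regular items have total weight at most $\kappa$, and its other items have total weight at most $1$.*

*(iii) Say that distinct items $i,j$ overlap if $e_i+e_j=c(\alpha)$ for some $\alpha$ that vanishes on $q_i\cap q_j$. A regular item $j$ overlaps at most $K-|q_j|$ regular items.*

**Lemma 2.** *There is a nonempty Zariski open set $\mathcal U$ of values of $t$ on which the following hold.*

*(i) For each $j$, the vectors $\phi_\alpha^{-j}=\bigotimes_{i\ne j}(1,t_{i\alpha})$ are linearly independent.*

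*(ii) No two rows of $\Phi$ are proportional.*

*(iii) No nonzero vector of $V$ is supported in a facet $\{r:r_j=b\}$. If $J\ge3$, none is supported in a Hamming ball of radius one.*

*(iv) The only vectors of the form $\bigotimes_j(1,a_j)$ in $V$ are the $\phi_\alpha$.*

**Lemma 3.** *For $t,t'\in\mathcal U$, the constructible set*

$$B(t,t')=\{v\in V:\ \tau v\in V'\text{ for some }\tau\in T\text{ with }\tau V\ne V'\}$$

*is not Zariski dense in $V$.*

**Lemma 4.** *(i) If $F_m$ is generically finite and $n>m$, then (2) is identifiable for every $\lambda$ and almost every $(\beta,\gamma)$.*

*(ii) If $m>\sum_j2^{|q_j|}$, then $F_m$ is generically finite.*

The remaining lemmas concern the Jacobian. A *$j$-cell* is the set of all profiles with a given restriction to $q_j$. It has $1/w_j$ elements.

Fix a block $E$. Let $X$ be the space of tuples $x=(x_j)_{j\in E}$, where $x_j$ is a complex function of $\alpha$ that is constant on $j$-cells. Let $\Lambda\subseteq X$ consist of the tuples in which each $x_j$ is constant, and zero for $j\notin D$. Then $\dim\Lambda\le K+1$.

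A *pattern* is a tuple $S=(S_j)_{j\in E}$, where $S_j$ is a union of $j$-cells. Its size is $\|S\|=\max_j|S_j|$. The tuples supported in $S$ form a subspace $X_S$ of dimension $\sum_jw_j|S_j|$. Write $\|x\|$ for the size of the pattern formed by the supports of the $x_j$.

Let $\mathbf 1_y$ be the table with a single one at $y$. For $x\in X$ define the matrix $L(x)$ by

$$L(x)h=\sum_\alpha\sum_{j\in E}(-1)^{c_j(\alpha)}x_j(\alpha)\,h_\alpha\,\mathbf 1_{c(\alpha)+e_j}.$$

We study the following system in the unknowns $x^1,\dots,x^m\in X$:

$$L(x^g)h_g=0,\qquad x^g-x^1\in\Lambda\qquad(g=1,\dots,m).\tag{4}$$

**Lemma 5.** *(i) If, for every block and generic $h$, system (4) has only the zero solution, then $F_m$ is generically finite.*

*(ii) For every $x\in X$, $\operatorname{rank}L(x)\ge\|x\|/2$.*

**Lemma 6.** *System (4) has only the zero solution for generic $h$ if*

$$2w(E)+2(m-1)|E\cap D|\,2^{-K}\le m.$$

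**Lemma 7.** *Let $a=\kappa+\rho$. For generic $h_1,\dots,h_a$ and every pattern $S$,*

$$\dim\{x\in X_S:\ L(x)h_1=\dots=L(x)h_a=0\}\le(1+\rho/2)\|S\|.$$

We also use the following *counting principle*. Let $Z$ be a constructible set of nonzero vectors, closed under nonzero scaling, in a vector space of dimension at most $e$. Suppose that a bilinear system in $(x,h)$ imposes at least $e$ independent conditions on $h$ for each $x\in Z$. Then for generic $h$, no $x\in Z$ is a solution. Indeed, with $x$ taken up to scale, the set of solutions $(x,h)$ has smaller dimension than the space of $h$.

**Proof of Theorem 1.** By Lemmas 4(i) and 5(i), it suffices to find $m<n$ such that (4) has only the zero solution for every block and generic $h$. We do this in Steps 1–4. Step 5 treats the remaining case.

*Step 1: $D=\emptyset$, and $m=K+1$ or $m=2\kappa+2$.* Here all $x^g$ equal one tuple $x$. Fix a row $y$ of the form $c(\alpha)+e_j$ with $j\in E$, and define profiles $\alpha^i$, $i\in E$, by $c(\alpha^i)=y+e_i$. Row $y$ of (4) reads

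$$\sum_{i\in E}\pm x_i(\alpha^i)\,(h_{1\alpha^i},\dots,h_{m\alpha^i})=0.$$

The $\alpha^i$ are distinct. For $m=K+1\ge|E|$ the vectors in this sum are generically independent, so every coefficient vanishes. Hence $x=0$. For $m=2\kappa+2$, apply Lemma 6 with $w(E)\le\kappa+1$.

*Step 2: $D=\emptyset$ and $m=\kappa+2\rho+2$.* Fix generic $h_1,\dots,h_a$, where $a=\kappa+\rho$. Consider the nonzero $x$ that have support exactly $S$ and solve the first $a$ equations. By Lemma 7 they lie in a space of dimension at most $(\rho+2)\|S\|/2$. By Lemma 5(ii), each of them imposes at least that many conditions on the remaining $\rho+2$ vectors $h_g$. The counting principle excludes them, and there are finitely many patterns. This completes (a).

*Step 3: $K\ge15$ and $m=\kappa+2\rho+3$.* Put $u=4K(K+1)$. Since $\nu\le K+1$ and $K\ge15$, we have $m-1\le2K$, and

$$(m-1)(K+1)\le u/2,\qquad(2K+3)u\le2^K.\tag{5}$$

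Given a solution of (4), choose $f$ among the last $\rho+3$ groups with $\|x^f\|$ smallest, and let $S$ be the support of $x^f$. There are finitely many pairs $(f,S)$, so we may treat each separately.

Suppose that $\|S\|\ge u$. Consider the tuples with $x^f\in X_S$ and all $x^g-x^f\in\Lambda$ that solve the first $a=\kappa+\rho$ equations. Requiring all $x^g$ to be equal imposes at most $(m-1)(K+1)$ linear conditions. So by Lemma 7 and (5), these tuples form a space of dimension at most

$$(1+\rho/2)\|S\|+u/2\le(\rho+3)\|S\|/2.$$

By the choice of $f$, our solution imposes at least that many conditions on the last $\rho+3$ vectors $h_g$. The counting principle excludes this case.

Suppose that $\|S\|<u$ and $x^g\ne x^f$ for some $g$. Then $x^g$ lies in $X_S+\Lambda$, whose dimension is at most $(K+1)(\|S\|+1)\le(K+1)u$. Some $x^g_j$ equals a nonzero constant outside $S_j$. Hence, by Lemma 5(ii) and (5),

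$$\operatorname{rank}L(x^g)\ge(2^K-u)/2\ge(K+1)u.$$

The counting principle, applied to $h_g$ alone, excludes this case too.

So all $x^g$ are equal, and they vanish by Step 2. This proves (b).

*Step 4: $4\le K\le14$ and $m=49$.* Since $w(E)\le|E|\le K+1$, the left side in Lemma 6 is at most $2(K+1)(1+48\cdot2^{-K})\le40$. So that lemma applies.

*Step 5: $K\le3$ and $n\ge50$.* Choose a nonexceptional subtest $I$ that satisfies (H) and has at most six items. For $K=2,3$, take the endpoints of the forest in Section 3. For $K=1$, take $\min\{J,3\}$ items. Then $\sum_{j\in I}2^{|q_j|}\le48$. Lemma 4, applied to the marginal model on $I$ with $m=49$, identifies $\eta$ and the parameters of these items. For $j\notin I$,

$$P_g(R_I=r_I,\ R_j=1)=\sum_\alpha\eta_{g\alpha}\,P_g(R_j=1\mid\alpha)\,P_g(R_I=r_I\mid\alpha).$$

The conditional tables on $I$ are linearly independent by Lemma 2(i). So this equation identifies $\gamma_{j\alpha}+\lambda_{jg}$ for every $g$. As $\lambda_{j1}=0$, both terms are identified. This proves (c). ∎

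**Proof of Theorem 2.** We check the inequality of Lemma 6, and then apply Lemmas 5(i) and 4(i).

For (a), take $m=6\kappa+6$. Then $2w(E)\le m/3$, and $2(K+1)2^{-K}\le5/8$ for $K\ge4$. The left side is therefore at most $m/3+5m/8<m$.

For (b), take $m=1$. The left side is $2w(E)\le2(K+1)2^{d-K}\le1$. ∎

**Proof of Proposition 2.** Choose $n=p+1$ subjects with linearly independent $x_i$, number them $1,\dots,n$, and regard each as a group. The map from $\beta$ to their class proportions is a diffeomorphism. The item logits of any subject $i$ are $\tilde\gamma_{jr\alpha}+\zeta_{ijr}$, where

$$\tilde\gamma_{jr\alpha}=\gamma_{jr\alpha}+z_{1j}^T\lambda_{jr},\qquad\zeta_{ijr}=(z_{ij}-z_{1j})^T\lambda_{jr}.$$

Conditionally on all responses lying in $\{0,1\}$, the $n$ chosen subjects follow (2) with reweighted class proportions. For fixed item parameters the reweighting is a diffeomorphism. By the relevant theorem and Fubini's theorem, the logits of category 1 are identified for these subjects at almost every parameter value, up to one label swap. So are the weights $h_{g\alpha}$ in (3) for the unnormalized subtables, because the probability of the conditioning event is observed.

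Next fix item $j$ at a category $r\ge2$, and keep the other responses in $\{0,1\}$. Up to a known rescaling of its cells, this table for subject $g$ is

$$\sum_\alpha h_{g\alpha}\exp(\tilde\gamma_{jr\alpha}+\zeta_{gjr})\,\phi^{-j}_\alpha.$$

Lemma 2(i) identifies its coefficients. Thus all item logits of the chosen subjects are identified. Their class proportions follow, and so do $\beta$ and $\tilde\gamma$.

Finally, for any subject $i$, the marginal probabilities of the nonzero categories of item $j$ form the gradient, at $\zeta=(\zeta_{ijr})_r$, of the strictly convex function

$$\zeta\mapsto\sum_\alpha\eta^i_\alpha\log\Big(1+\sum_{r\ge1}e^{\tilde\gamma_{jr\alpha}+\zeta_r}\Big).$$

They therefore determine the $\zeta_{ijr}$. The rank condition on the rows $(1,z_{ij}^T)$ then gives $\lambda$, and hence $\gamma$. ∎

## B Proofs of Lemmas

**Proof of Lemma 1.** Number the items so that $w_1\ge\dots\ge w_J$.

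*Step 1: hubs.* Call a set of items *removable* if the attributes can be matched to distinct items outside it, each attribute to an item measuring it. The removable sets are the independent sets of the dual of a transversal matroid. By the dual rank formula and the defect form of Hall's theorem (Oxley, 2011), its rank function is

$$\operatorname{rk}(I)=\min_{A\subseteq[K]}\{s(A)+|I\setminus\mathcal J(A)|\}.$$

For a minimizing $A$, which may be empty,

$$w(I)\le\kappa(2^{s(A)}-1)+|I\setminus\mathcal J(A)|\le\kappa(2^{\operatorname{rk}(I)}-1).$$

Scan the items in order, and keep an item whenever the kept set stays removable. Call the kept items $b_1<\dots<b_{J-K}$ *hubs*. The number $\ell(j)$ of hubs in $[j]$ equals $\operatorname{rk}([j])$, so

$$w_1+\dots+w_j\le\kappa(2^{\ell(j)}-1).\tag{6}$$

The non-hubs are matched bijectively to the attributes. Write $k(j)\in q_j$ for the attribute matched to $j$.

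*Step 2: labels.* In order, give each item $j$ a nonzero label $\sigma_j$ in the span of $e_{b_1},\dots,e_{b_{\ell(j)}}$, so that the items sharing a label have total weight at most $\kappa$.

The hub $b_i$ receives the label $e_{b_i}$, which has not yet been used. For a non-hub $j$, inequality (6) shows that some available label carries weight less than $\kappa$. Both that weight and $\kappa$ are multiples of $w_j$, because the weights are nonincreasing powers of two. So that label has room for $j$.

*Step 3: irregular items.* Call the hubs regular. Call a non-hub $j$ regular if $k(j)$ is measured by all of $b_1,\dots,b_{\ell(j)}$. Otherwise say that $j$ has *type $i$*, where $b_i$ is the first hub that does not measure $k(j)$.

Put $u_i=K-|q_{b_i}|$. There are at most $u_i$ items of type $i$. Each comes after $b_i$, and so has weight at most $2^{-u_i}$. The items of one type therefore have total weight at most $u_i2^{-u_i}\le1/2$.

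We give each irregular item $j$ a *parent* $\pi(j)$ that measures $k(j)$. For type $i\ge2$, take $\pi(j)=b_{i-1}$. Now let $I$ be the set of items of type 1 that have no parent yet. If $I\ne\emptyset$, then (H) applied to $k(I)$ gives some $j\in I$ and an item outside $I$ that measures $k(j)$. Make that item the parent of $j$, and repeat.

Following parents from any irregular item leads to a regular item. Replace the label of the irregular item by the label of that regular item.

*Step 4: the code.* For each non-hub $j$, let $c$ send the unit vector of attribute $k(j)$ to $e_j+\sigma_j$ if $j$ is regular, and to $e_j+e_{\pi(j)}$ otherwise. This vector is supported on items that measure $k(j)$, so $c_i(\alpha)$ depends only on $\alpha_{q_i}$ for every $i$. On the non-hub coordinates these $K$ vectors are unitriangular in a suitable order, so $c$ is injective.

The linear map $e_j\mapsto\sigma_j$ has rank $J-K$ and vanishes on $\mathcal C$, so its kernel is $\mathcal C$. All labels are nonzero, which completes (i). It also follows that the blocks are the sets of items with a common label.

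Within a block $E$, the vectors $e_i+e_j$ span a subspace of $\mathcal C$ of dimension $|E|-1$, so $|E|\le K+1$. The regular items of $E$ have weight at most $\kappa$ by Step 2. Items of type $i\ge2$ have the label $e_{b_{i-1}}$. So besides type 1, a block contains irregular items of at most one type. This proves (ii).

For (iii), let $i\ne j$ be regular items with the same label, and write $e_i+e_j=c(\alpha)$. At most one of them is a hub. If $i$ is a hub, then $\alpha$ is the unit vector at $k(j)\in q_i\cap q_j$, and they do not overlap. If neither is a hub, then $\alpha$ has support $\{k(i),k(j)\}$, and overlap requires $k(i)\notin q_j$. For a given $j$ this allows at most $K-|q_j|$ items $i$. ∎

**Proof of Lemma 2.** Property (i) is an open condition on $t$. So is the condition that the rows of $\Phi$ outside each ball of radius one have full column rank. We check both at the single point $t_{j\alpha}=(-1)^{c_j(\alpha)}$, which is admissible by Lemma 1(i). There $\phi_\alpha(r)=(-1)^{r\cdot c(\alpha)}$.

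Since $e_j\notin\mathcal C$, the codewords remain distinct when coordinate $j$ is deleted. The $\phi_\alpha^{-j}$ are then distinct characters, and hence independent.

At the same point, every vector of $V$ is constant on the cosets of $\mathcal C^\perp$. Again because $e_j\notin\mathcal C$, each coordinate takes both values equally often on each coset. The mean distance from any point to a coset is thus $J/2$. So for $J\ge3$ no coset lies in a ball of radius one, which gives the second condition.

Now let $t$ satisfy (i), and let $v=\sum_\alpha h_\alpha\phi_\alpha$. The restriction of $v$ to $\{r_j=b\}$ is $\sum_\alpha h_\alpha t_{j\alpha}^b\phi_\alpha^{-j}$, which vanishes only if $h=0$. This gives the facet statement in (iii).

If $v=\bigotimes_j(1,a_j)$, apply the functional $(-a_j,1)$ to factor $j$. This gives $\sum_\alpha h_\alpha(t_{j\alpha}-a_j)\phi_\alpha^{-j}=0$. Any $\alpha$ with $h_\alpha\ne0$ therefore has $t_{j\alpha}=a_j$ for all $j$, which is (iv).

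For (ii), let $r_j\ne r'_j$. The ratio $\phi_\alpha(r)/\phi_\alpha(r')$ is a Laurent monomial in $t$ that involves the variable $t_{j\alpha}$. Profiles that differ on $q_j$ give different monomials, so generically the ratio is not constant in $\alpha$. ∎

**Proof of Lemma 3.** Suppose that $B(t,t')$ is dense. Then the pairs $([v],\tau)$ with $\tau v\in V'$ and $\tau V\ne V'$ contain an irreducible variety $\Gamma$ whose projection to $\mathbb P(V)$ is dominant and generically finite. The function $\tau$ is not constant on $\Gamma$, since a constant value would satisfy $\tau V\subseteq V'$, and both spaces have dimension $2^K$.

Let $Y$ be the normalization of $\mathbb P(V)$ in the function field of $\Gamma$. It is a normal projective variety, finite over $\mathbb P(V)$. A nonconstant rational function on $Y$ has a zero along some prime divisor. So there is a prime divisor $\Delta$ for which the vector $\mu=(\operatorname{ord}_\Delta\tau_j)_j$ is nonzero.

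The image of $\Delta$ is a prime divisor of $\mathbb P(V)$. By Lemma 2(ii), at most one coordinate $v(r^*)$ vanishes on it. Scale $v$ so that $\operatorname{ord}_\Delta v(r)=0$ for all other $r$. The coordinates of $\tau v$ then have orders

$$f(r)=\operatorname{ord}_\Delta v(r)+\mu\cdot r.$$

Divide $\tau v$ by a coordinate of least order, and evaluate at a general point of $\Delta$. The result is a nonzero vector of $V'$ supported on the minimizers of $f$.

Let $F$ be the face of $\{0,1\}^J$ on which $\mu\cdot r$ is least. It lies in a facet, because $\mu\ne0$. If there is no $r^*$, or if $F\ne\{r^*\}$, then all minimizers of $f$ lie in $F$. This contradicts Lemma 2(iii) for $V'$.

If $F=\{r^*\}$, then every $\mu_j$ is nonzero, so $D=[J]$. As (H) holds and the model is not exceptional, $J\ge3$. From any point at distance at least two from $r^*$, one step towards $r^*$ strictly decreases $f$. So all minimizers lie in the ball of radius one about $r^*$, which again contradicts Lemma 2(iii). ∎

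**Proof of Lemma 4.** Multiplying the $g$th table by $\tau_g^{-1}$ carries fibres to fibres without changing $t$ or $h$. So we may assume that the true $\tau_g$ all equal $1$, and the conclusions will hold for every $\lambda$.

Let $t\in\mathcal U$ and $v_g=\Phi h_g$. Call a point $(t',\tau',h')$ of the same fibre *aligned at $g$* if $\tau'_gV'=V$. Since $v_g\in\tau'_gV'$, a point with $t'\in\mathcal U$ is aligned at $g$ whenever $v_g\notin B(t,t')$.

*Step 1: points aligned at every $g$.* For such a point the $2^K$ vectors $\tau'_g\phi'_\alpha$ span $V$. By Lemma 2(iv) they are the $\phi_\alpha$ in some order. As $\tau'_1=1$, this leaves finitely many $(t',\tau')$, and each determines $h'$.

We also get $\prod_\alpha(\tau'_{jg}t'_{j\alpha})=\prod_\alpha t_{j\alpha}$ for all $j$ and $g$. If the parameters are positive, comparison with $g=1$ gives $\tau'_{jg}=1$. The point then differs from the true one by a single label swap.

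*Step 2: proof of (i).* Let $n=m+1$. The parameter values with $t\notin\mathcal U$ form a proper closed subset. Since $F_m$ is generically finite, the image of this subset has smaller dimension than the image of $F_m$. So for generic $(t,h_1,\dots,h_m)$ the fibre of $F_m$ is finite, and all its points have $t'\in\mathcal U$.

By Lemma 3, a generic $v_n\in V$ avoids the finitely many sets $B(t,t')$ that arise. Hence, for generic $(t,h)$, every point in the fibre of $F_n$ is aligned at $n$. The choice of reference group is only a normalization, so the same argument applies with any group listed last.

Step 1 now gives identifiability. It also shows that $F_n$ is generically finite, so larger $n$ follow by induction.

*Step 3: proof of (ii).* Fix $t\in\mathcal U$. Consider the tuples $(t',v_1,\dots,v_m)$ with $t'\in\mathcal U$ and all $v_g\in B(t,t')$. By Lemma 3 they form a constructible set of dimension at most

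$$\sum_j2^{|q_j|}+m(2^K-1)<m2^K.$$

So for generic $v_1,\dots,v_m\in V$, every point of the fibre with $t'\in\mathcal U$ is aligned at some group. For every $g$ we then have $\tau'_gV'=\tau V$ for some $\tau\in T$, and $\tau^{-1}v_g\in V$. Generically $v_g\notin B(t,t)$, so $\tau V=V$.

Thus these points are aligned at every group, and by Step 1 there are finitely many. As $\mathcal U$ is open, the true point is isolated in its fibre. ∎

**Proof of Lemma 5.** (i) Evaluate the Jacobian at $\tau=1$ and $t_{j\alpha}=\epsilon^{1-2c_j(\alpha)}$. Rescale $\phi_\alpha$ to $\psi_\alpha(r)=\epsilon^{\operatorname{dist}(r,c(\alpha))}$, where dist is Hamming distance, and absorb the scalar into $h$. The derivatives in $h_g$ are the tables $\psi_\alpha$, which tend to $\mathbf 1_{c(\alpha)}$ as $\epsilon\to0$.

A direction $(\dot\gamma,\dot\lambda)$ corresponds bijectively to the functions $x^g_j(\alpha)=\dot\gamma_{j\alpha}+\dot\lambda_{jg}$. The derivative of $P_g(r)$ in this direction is

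$$\sum_{\alpha,j}h_{g\alpha}\,x^g_j(\alpha)\,r_j\,\psi_\alpha(r).$$

Subtracting a combination of the derivatives in $h_g$, we may replace $r_j$ by $r_j-c_j(\alpha)$. We then divide by $\epsilon$, and use the limit of tables

$$\epsilon^{-1}(r_j-c_j(\alpha))\,\psi_\alpha(r)\longrightarrow(-1)^{c_j(\alpha)}\,\mathbf 1_{c(\alpha)+e_j}(r).$$

So the derivative tends to the sum over all blocks of $L(x^g)h_g$.

Different blocks occupy different cosets of $\mathcal C$, and none occupies $\mathcal C$ itself. Under the hypothesis, the limit matrix therefore has full column rank for generic $h$. The Jacobian then has full column rank for small $\epsilon>0$.

(ii) Fix $j\in E$ and $b\in\{0,1\}$. Take the columns $\alpha$ with $c_j(\alpha)=b$ and the corresponding rows $c(\alpha)+e_j$. Suppose that $c(\alpha)+e_j=c(\alpha')+e_i$ for two such columns. Comparing coordinate $j$ gives $i=j$, and hence $\alpha=\alpha'$.

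So this submatrix is diagonal, with entries $\pm x_j(\alpha)$. For one of the two values of $b$, it contains at least half of the nonzero values of $x_j$. ∎

**Proof of Lemma 6.** For $j\in E$, let $Y_j$ be the space of $m\times2^K$ arrays $(x^g_j(\alpha))_{g,\alpha}$ permitted by the constraints $x^g\in X$ and $x^g-x^1\in\Lambda$. Its dimension is $2^Kw_j+m-1$ if $j\in D$, and $2^Kw_j$ otherwise. The hypothesis says that $\sum_j\dim Y_j\le m2^K/2$.

Permutations of the groups and translations of the profiles preserve $Y_j$, and together they act transitively on the entries. So the orthogonal projector onto $Y_j$ has constant diagonal $\dim Y_j/(m2^K)$. The projector onto a subspace of $Y_j$ has no larger diagonal entries. Taking traces, a subspace supported on $N$ given entries has dimension at most $N\dim Y_j/(m2^K)$.

Now fix the exact supports of the arrays for all $j\in E$, and let $N\ge1$ be the largest of their sizes. The tuples with these supports lie in a space of dimension at most $N/2$. By Lemma 5(ii), each imposes $\sum_g\operatorname{rank}L(x^g)\ge N/2$ conditions on $h$. The counting principle excludes them, and there are finitely many choices of supports. ∎

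**Proof of Lemma 7.** The system has one unknown for each $j\in E$ and each $j$-cell contained in $S_j$. By Lemma 1(ii), the irregular items contribute at most $\|S\|$ unknowns. Delete their columns. It remains to show that the generic nullity of the remaining matrix is at most $\rho\|S\|/2$.

*Step 1: degeneration.* Order the profiles, let $\omega(\alpha)$ be the position of $\alpha$, and put $h_{g\alpha}=\epsilon^{\omega(\alpha)}z_{g\alpha}$ with $z$ generic. After rescaling, the column of a $j$-cell tends, as $\epsilon\to0$, to

$$\pm\,\mathbf 1_{c(\alpha)+e_j}\otimes(z_{1\alpha},\dots,z_{a\alpha}),$$

where $\alpha$ is the first profile of the cell. Say that this cell *selects* the row $c(\alpha)+e_j$, and let $N_y$ be the number of cells that select $y$.

Cells that select the same row belong to different items, so their first profiles differ. The limit matrix therefore has nullity $\sum_y(N_y-a)_+$. For every ordering, this bounds the generic nullity from above.

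*Step 2: a random ordering.* Choose the ordering uniformly at random. Fix a row $y$ in the coset occupied by $E$, and define $\alpha^j$ by $c(\alpha^j)=y+e_j$. Then $N_y=\sum_jI_j$, where $j$ runs over the regular items of $E$ with $\alpha^j\in S_j$, and $I_j$ indicates that $\alpha^j$ is first in its $j$-cell $C_j$. Since $\mathbb EI_j=w_j$, the means $\mu_y=\mathbb EN_y$ satisfy

$$\mu_y\le\kappa,\qquad\sum_y\mu_y\le\kappa\|S\|.$$

For $i\ne j$, the cells $C_i$ and $C_j$ meet exactly when $\alpha^i$ and $\alpha^j$ agree on $q_i\cap q_j$, that is, when $i$ and $j$ overlap. If they do not meet, $I_i$ and $I_j$ are independent.

In any case, $I_i=I_j=1$ requires the first element of $C_i\cup C_j$ to be $\alpha^i$ or $\alpha^j$. Given that it is $\alpha^i$, the probability of $I_j=1$ is at most $w_j$, and symmetrically. So

$$\mathbb E\,I_iI_j\le\frac{w_i+w_j}{|C_i\cup C_j|}\le2w_iw_j,\qquad\operatorname{Cov}(I_i,I_j)\le\max\{w_i,w_j\}^2.$$

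Charge each overlapping pair to its heavier item, breaking ties arbitrarily. By Lemma 1(iii) and the inequality $(K-|q_j|)w_j\le1/2$,

$$\operatorname{Var}N_y\le\sum_jw_j+2\sum_j(K-|q_j|)w_j^2\le2\mu_y.$$

*Step 3: conclusion.* For real $N$ and $\mu<a$ we have $(N-a)_+\le(N-\mu)^2/\{4(a-\mu)\}$. Since $a-\mu_y\ge\rho$ and $\kappa\le\rho^2$,

$$\mathbb E\sum_y(N_y-a)_+\le\sum_y\frac{2\mu_y}{4\rho}\le\frac{\kappa\|S\|}{2\rho}\le\frac{\rho\|S\|}{2}.$$

Some ordering does at least as well as this mean. There are finitely many patterns, so a generic $h$ works for all of them at once. ∎
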